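# A One-Lap Proof of Convergence to Closed Polar Curves under Control Saturation, with Corrected Synchronization and Balancing Claims

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hegde and Jain proposed a saturated barrier feedback that steers unit-speed agents to a simple closed polar curve. Their main theorem asserts confinement, convergence to the curve, and synchronization or balancing from every admissible initial state. The last assertion is false, even on open sets of initial states. We prove a corrected theorem by a short argument that follows each agent for one lap. We assume a connected undirected graph, a saturation level at least equal to the maximal curvature, and tracking points that follow the saturated turn rate. Confinement, convergence to the curve, and convergence of the phases to the critical set of the phase potential then hold from every admissible state. Synchronization, and balancing on circulant graphs, hold below a sharp positive energy threshold. If the sinusoidal coupling is replaced by linear coupling of unwrapped phases, the same proof gives both patterns from every admissible state.

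## I. Introduction

A vehicle that patrols a closed boundary should approach it without leaving a safety corridor, respect a turn-rate limit, and keep a prescribed spacing from its team. Hegde and Jain [1] address these requirements with a single feedback law. Their main result, [1, Theorem 1], makes three claims for every initial state whose tracking errors are smaller than a given $\delta$:

- **(S)** For negative coupling gain, the agents converge to the curve and synchronize.
- **(B)** For positive coupling gain and a circulant graph, they converge to the curve and become balanced.
- **(T)** In both cases they remain within distance $\delta$ of the curve.

The design builds on the phase potentials of Sepulchre, Paley and Leonard [3], the curve-phases introduced for convex loops in [4], and the logarithmic barrier of Tee, Ge and Tay [5]. Circular orbits were treated in [6], and non-concentric boundaries in [7]. The proof in [1], like the arguments in [3], [4], rests on LaSalle's invariance principle and an analysis of the invariant set. A journal version [2], whose title no longer mentions saturation, has appeared. We have not seen its full text, and all comparisons below refer to [1].

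The theorem cannot be proved as printed, for two reasons. First, sinusoidally coupled phases have equilibria other than the desired ones, as is well known [8], [9], and these refute (S) and (B). Second, [1] gives two equations for the tracking point that disagree during saturation. With one of them the feedback can cease to be defined in finite time, so we use the other.

*Contributions:* In the model just specified, Theorem 1 proves (T) and convergence to the curve under the hypotheses of [1]. It also shows that the phases always approach the critical set. The phase conclusions of (S) and (B) are proved under an additional energy bound, whose constant cannot be increased. Corollary 1 removes that bound by changing the coupling term.

The energy function is that of [1]. What is new is the convergence argument. Once in every lap, an agent heads directly against its error vector. At that moment the feedback bounds the error by the agent's coupling term, and the coupling terms sum to zero. No invariant set has to be identified, and saturation and the two signs of the gain need no separate cases.

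*Paper Structure:* Sections II and III set up the model and the potential. Section IV contains the main theorem and its proof. Section V gives explicit bounds, Section VI gives the counterexamples, and Section VII concludes. The proof of the main theorem does not use Sections V and VI.

## II. System Description and Background Results

### A. Preliminaries

For complex numbers or vectors, $\langle z,w\rangle=\Re(z^*w)$. The graph $\mathcal G$ is undirected and connected, with $N\ge2$ vertices, edge set $\mathcal E$ and neighbor sets $\mathcal N_k$. Its Laplacian $\mathcal L$ has smallest positive eigenvalue $\lambda_2$ and largest eigenvalue $\lambda_{\max}$. The graph is *circulant* if $\mathcal L$ is a circulant matrix.

The curve $\mathcal C$ is $c_d+R(\phi)e^{i\phi}$, where $R>0$ is smooth and $2\pi$-periodic. Let $\Gamma$ be its length and $\gamma:\mathbb R\to\mathbb C$ its $\Gamma$-periodic arc-length parametrization. The unit tangent $\tau=\gamma'$ and the curvature $\kappa$ satisfy $\tau'=i\kappa\tau$.

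The tangent is a positive multiple of $(R'+iR)e^{i\phi}$, and the first factor stays in the upper half-plane. The argument of $\tau$ therefore gains $2\pi$ per lap, so **$\tau$ takes every direction in each lap**.

### B. System model

Agent $k$ has position $r_k\in\mathbb C$ and heading $\theta_k$, with

$$\dot r_k=e^{i\theta_k},\qquad \dot\theta_k=u_k=\operatorname{sat}\big(\kappa(\sigma_k)(1+\zeta_k)\big).\tag{1}$$

Here $\sigma_k\in\mathbb R$ is the arc length of the agent's tracking point, $\zeta_k$ is the feedback, and $\operatorname{sat}$ clips to $[-u_{\max},u_{\max}]$. As in [1], we assume $u_{\max}\ge\max|\kappa|$, with equality allowed.

### C. Two standard facts

**Lemma 1** (Barbalat [11, Lemma 8.2]). *A uniformly continuous integrable function on $[0,\infty)$ tends to zero.*

**Lemma 2** ([12]). *A real-analytic function on $\mathbb R^N$ takes only finitely many values at the critical points lying in a given compact set.*

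Lemma 2 is needed only to show that the energy threshold is attained and positive.

## III. Tracking Points and the Curve-Phase Potential

### A. The tracking point under saturation

The tracking point is required to have its tangent equal to the agent's heading. It is initialized with $\tau(\sigma_k(0))=e^{i\theta_k(0)}$ and evolves by

$$\dot\sigma_k=1+v_k:=\frac{1+\zeta_k}{\max\{1,\ |\kappa(\sigma_k)(1+\zeta_k)|/u_{\max}\}}.\tag{2}$$

Then $\dot\theta_k=\kappa(\sigma_k)\dot\sigma_k$, so $e^{i\theta_k}=\tau(\sigma_k)$ at all times. The error $e_k=r_k-\gamma(\sigma_k)$ consequently obeys

$$\dot e_k=-v_k\,\tau(\sigma_k).\tag{3}$$

**Remark 1.** Equation (2) is [1, Eq. (6)] wherever $\kappa\neq0$. Whenever the input is unsaturated it is also [1, Eq. (7)], which reads $\dot\sigma_k=1+\zeta_k$. Keeping the latter equation during saturation destroys the identity $e^{i\theta_k}=\tau(\sigma_k)$, on which the proof in [1] relies. Example 4 shows that the theorem then fails.

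By (2), $1+v_k$ is $1+\zeta_k$ clipped to $[-m,m]$, where $m=u_{\max}/|\kappa(\sigma_k)|\in[1,\infty]$. Thus $v_k$ is $\zeta_k$ clipped to an interval containing $[-2,0]$, and so

$$|v_k|\le|\zeta_k|,\qquad \zeta_kv_k\ge v_k^2,\qquad \zeta_k\ge v_k\ \text{ whenever } v_k>-2.\tag{4}$$

### B. Synchronization and balancing

The curve-phases are $\psi_k=2\pi\sigma_k/\Gamma$. Put $z_k=e^{i\psi_k}$ and $p=\frac1N\sum_kz_k$. The phases are *synchronized* if $|p|=1$ and *balanced* if $p=0$. For a gain $K\ne0$, define

$$W=\tfrac12\langle z,\mathcal Lz\rangle=\sum_{\{j,k\}\in\mathcal E}\big(1-\cos(\psi_j-\psi_k)\big),\qquad U=\frac{\Gamma}{2\pi}\big(\max(KW)-KW\big).$$

Call a phase arrangement *desired* if $K<0$ and it is synchronized, or if $K>0$ and it is balanced.

**Lemma 3.** *If $K<0$, or if $K>0$ and $\mathcal G$ is circulant, then every zero of $U$ is desired.*

*Proof.* For $K<0$, $U=0$ means $W=0$, and $\mathcal G$ is connected.

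For $K>0$, the zeros of $U$ are the maximizers of $W$. The vectors $(\omega^k)_k$ with $\omega^N=1$ form an eigenbasis of any circulant matrix, and their entries have modulus one. Hence the Rayleigh bound $2W\le N\lambda_{\max}$ is attained, and every maximizer satisfies $\mathcal Lz=\lambda_{\max}z$. Summing the entries gives $\lambda_{\max}Np=0$. ∎

Undesired critical points always exist, since the maximizers of $U$ are such points. By Lemma 2 we may define

$$\beta=\min\{U(\psi):\ \nabla W(\psi)=0,\ \psi\text{ is not desired}\}.\tag{5}$$

In both cases of Lemma 3, $\beta>0$.

## IV. Analysis of the Control Law

The feedback of [1] is

$$\zeta_k=\langle a_k,e^{i\theta_k}\rangle+g_k,\qquad a_k=\frac{K_{\mathcal C}\,e_k}{\delta^2-|e_k|^2},\qquad g_k=K\sum_{j\in\mathcal N_k}\sin(\psi_k-\psi_j),\tag{6}$$

with $K_{\mathcal C},\delta>0$. A state is *admissible* if $e^{i\theta_k}=\tau(\sigma_k)$ and $|e_k|<\delta$ for all $k$. The closed loop is locally Lipschitz where all $|e_k|<\delta$. Its energy is

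$$V=\frac{K_{\mathcal C}}2\sum_k\ln\frac{\delta^2}{\delta^2-|e_k|^2}+U.$$

Regard $U$ as a function of $\sigma\in\mathbb R^N$. The convergence proof uses only the following evident property of the coupling.

**(P)** We have $g=-\nabla U$, where $U\ge0$ is smooth, depends only on the differences $\sigma_j-\sigma_k$, and has bounded first and second derivatives on each sublevel set.

In particular, $\sum_kg_k=0$ and $\dot g=-(\nabla^2U)\,v$.

**Theorem 1.** *Let $\mathcal G$ be undirected and connected, and let $u_{\max}\ge\max|\kappa|$, $K_{\mathcal C}>0$, $\delta>0$ and $K\neq0$. For every admissible initial state, the closed loop (1), (2), (6) has the following properties.*

*i) The solution exists for all $t\ge0$ and satisfies $|e_k(t)|<\delta$. In particular, every agent stays within distance $\delta$ of $\mathcal C$.*

*ii) As $t\to\infty$, $e_k\to0$ for all $k$, and $\nabla W(\psi)\to0$.*

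*iii) Suppose that $V(t_0)<\beta$ for some $t_0\ge0$. If $K<0$, then $|p|\to1$. If $K>0$ and $\mathcal G$ is circulant, then $p\to0$.*

*In both cases of iii), $\beta$ is positive, and the condition $V(t_0)<\beta$ cannot be weakened to $V(t_0)\le\beta$.*

*Proof.* i) By (3), (P) and (4),

$$\dot V=-\sum_k\langle a_k,\tau(\sigma_k)\rangle v_k-\sum_kg_k(1+v_k)=-\sum_k\zeta_kv_k\le-\|v\|^2.\tag{7}$$

Every term of $V$ is nonnegative, so none exceeds $V(0)$. Thus $|e_k|$ stays bounded away from $\delta$, and $a,g,\zeta,v$ are bounded. The solution therefore exists for all $t\geq0$.

ii) By (3) and (P), $|\dot a_k|+|\dot g_k|\le C\|v\|$ for some constant $C$. Hence $\zeta_k$ is Lipschitz in $t$, and by (2) so is $v_k$. Since $\int_0^\infty\|v\|^2dt\le V(0)$, Lemma 1 gives $v\to0$. Consequently $\dot a_k\to0$ and $\dot g_k\to0$.

Let $t$ be so large that all $v_k\ge-\frac12$ from time $t$ on. During $[t,t+2\Gamma]$ each tracking point completes a lap. So there is a time $t_k$ in this interval at which

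$$\langle a_k(t),\tau(\sigma_k(t_k))\rangle=-|a_k(t)|.$$

On the same interval, $a_k$ and $g_k$ change by $o(1)$ as $t\to\infty$. By (4) and (6),

$$v_k(t_k)\le\zeta_k(t_k)=g_k(t)-|a_k(t)|+o(1).$$

The left side tends to zero, and therefore

$$|a_k(t)|\le g_k(t)+o(1).\tag{8}$$

Sum (8) over $k$. Since $\sum_kg_k=0$, we get $a_k\to0$, and so $e_k\to0$. By (8), the $g_k$ are bounded below by $-o(1)$. As they sum to zero, they also tend to zero.

iii) By ii) and (7), every limit point of $\psi(t)$ on the torus is a critical point with $U\le V(t_0)<\beta$. By (5) it is desired, and compactness of the torus gives the stated limits.

Positivity of $\beta$ was noted after (5). For sharpness, start with $e=0$ at an arrangement attaining (5). Then $V=\beta$, the solution has $\zeta\equiv0$, and the phase differences never change. ∎

**Remark 2.** The proof in [1] uses two Lyapunov functions, a barrier lemma and a separate discussion of saturation. It then applies LaSalle's principle and differentiates the feedback along the invariant set. That calculation yields only $\kappa\langle e_k,ie^{i\theta_k}\rangle=0$, so a further argument is needed to reach $e_k=0$. Moreover, when $u_{\max}=\max|\kappa|$, (7) can vanish while $\zeta_k>0$. The one-sided inequality (8) replaces this whole analysis and covers that case. The step in [1] that cannot be repaired is the inference from $\dot V\le0$ to $U\to0$.

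Observing a rotating direction over a full period is the familiar idea of persistent excitation, and the identity $\sum_kg_k=0$ is used in [1], [3].

The conclusions sought in [1] become true without an energy bound if the phases are not reduced modulo $2\pi$. Linear consensus on a real path parameter is an established device in coordinated path following; see, for example, Yao et al. [10].

**Corollary 1.** *Keep the hypotheses of Theorem 1. Fix $\chi\in\mathbb R^N$, and replace the coupling in (6) by $g=-|K|\mathcal L(\psi-\chi)$, with $\psi\in\mathbb R^N$. From every admissible initial state, statement i) holds, $e_k\to0$, and $\psi_j-\psi_k\to\chi_j-\chi_k$. The choice $\chi=0$ gives synchronization, and $\chi_k=2\pi k/N$ gives balancing. The graph need not be circulant.*

*Proof.* Property (P) holds with $U=\frac{|K|\Gamma}{4\pi}(\psi-\chi)^T\mathcal L(\psi-\chi)$, because the Hessian is constant and $\|g\|^2$ is at most a constant times $U$. The proofs of i) and ii) apply unchanged and give $\mathcal L(\psi-\chi)\to0$. The kernel of $\mathcal L$ consists of the constant vectors. ∎

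## V. Bounds on the Errors and the Threshold

The first bound below is from [1, Section V]. The second makes the synchronization condition explicit without using Lemma 2. Its proof begins with the standard half-circle argument (see [9]).

**Theorem 2.** *Under the hypotheses of Theorem 1, the following hold.*

*i) $|e_k(t)|\le\delta\sqrt{1-\exp(-2V(0)/K_{\mathcal C})}$ for all $k$ and $t\ge0$.*

*ii) If $K<0$, then $\beta\ge|K|\Gamma\lambda_2(N-1)/(\pi N)$, with equality for the complete graph.*

*Proof.* i) Each barrier term of $V$ is at most $V(0)$.

ii) Take a critical point that is not synchronized. Rotate it so that $p$ is real and nonnegative, and represent the phases in $(-\pi,\pi]$. Let $\psi_+$ be the largest phase and $\psi_-$ the smallest.

By connectivity, some agent $k$ with phase $\psi_+$ has a neighbor with a smaller phase. If $\psi_+-\psi_-<\pi$, this gives $\partial W/\partial\psi_k>0$, a contradiction. So $\psi_+-\psi_-\ge\pi$, which implies $\cos\psi_++\cos\psi_-\le0$. Hence $Np=\sum_k\cos\psi_k\le N-2$, and

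$$2W\ge\lambda_2\|z-p\mathbf 1\|^2=\lambda_2N(1-p^2)\ge4\lambda_2(N-1)/N.$$

Now use $U=|K|\Gamma W/(2\pi)$. On the complete graph $\lambda_2=N$, and equality holds when one phase is opposite to all the others. ∎

## VI. Counterexamples

**Example 1** (Claims (S) and (B) fail on every connected graph). Start the agents at their tracking points, with phases that maximize $U$. These phases are not synchronized if $K<0$, and they are synchronized, hence not balanced, if $K>0$. The solution has $\zeta\equiv0$, so the phase differences are constant. No clipping occurs, and the example does not depend on the choice made in Remark 1.

The next two examples show that discarding a null set of initial states does not rescue either claim. Call a nonempty compact set $M$ in the phase torus a *valley* if $U$ is constant on $M$ and strictly larger on the rest of some neighborhood of $M$.

Let $Q$ be any sufficiently small compact neighborhood of a valley. The admissible states with $\psi\in\operatorname{int}Q$ and $V<\min_{\partial Q}U$ form a nonempty open set of admissible states. By (7), their phases never leave $Q$. It therefore suffices to find a valley with no desired point.

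**Example 2** (Claim (S) fails on an open set). Let $K<0$ and let $\mathcal G$ be the ring with five vertices. The twisted states $\psi_k=\alpha+2\pi k/5$ of [8] are critical. The Hessian of $W$ at these states is $\cos(2\pi/5)\mathcal L$, which is positive definite on $\mathbf 1^\perp$. They thus form a valley, on which $p=0$.

**Example 3** (Claim (B) fails on an open set). Let $K>0$, and let $m$ be large and coprime to $14$. Take the vertex set $\mathbb Z_7\times\mathbb Z_2\times\mathbb Z_m\cong\mathbb Z_{14m}$. Join $(j,\ell,\nu)$ to $(j\pm1,\ell,\nu')$ for all $\nu'$, and also to $(j,\ell+1,\nu)$. This graph is connected and circulant.

Up to an additive constant and a positive factor, $U$ equals $E=\sum_{\{a,b\}\in\mathcal E}\cos(\psi_a-\psi_b)$. First consider phases independent of $\nu$, written $x_j$ for $\ell=0$ and $y_j$ for $\ell=1$. With $\varepsilon=1/m$, we have $E=m^2F_\varepsilon$, where

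$$F_\varepsilon=\sum_{j\in\mathbb Z_7}\big[\cos(x_{j+1}-x_j)+\cos(y_{j+1}-y_j)+\varepsilon\cos(x_j-y_j)\big].$$

Put $\vartheta=4\pi/7$, and write

$$x_j=\alpha+j\vartheta+\xi_j,\qquad y_j=\alpha'+2j\vartheta+\eta_j,$$

where $\xi$ and $\eta$ have mean zero. Since $\cos\vartheta$ and $\cos2\vartheta$ are negative, the torus $\xi=\eta=0$ is a transversally nondegenerate local minimum of $F_0$.

Fix a thin closed tube around this torus, and let $M$ be the set of minimizers of $F_\varepsilon$ on the tube. On $M$ we have $(\xi,\eta)=O(\varepsilon)$, so $M$ lies in the interior for large $m$. With $h_j=\sin(\alpha-\alpha'-j\vartheta)$, the critical point equations read

$$\cos\vartheta\,(\xi_{j+1}-2\xi_j+\xi_{j-1})=\varepsilon h_j+O(\varepsilon^2),$$
$$\cos2\vartheta\,(\eta_{j+1}-2\eta_j+\eta_{j-1})=-\varepsilon h_j+O(\varepsilon^2).$$

The second difference is invertible on vectors of mean zero and has $h$ as an eigenvector. Hence $\xi=\varepsilon Ah+O(\varepsilon^2)$ and $\eta=\varepsilon Bh+O(\varepsilon^2)$, with nonzero constants $A,B$. Using $\sum_je^{inj\vartheta}=0$ for $n=1,2,3$, we find

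$$\Big|\sum_j(e^{ix_j}+e^{iy_j})\Big|=\tfrac72|A|\varepsilon+O(\varepsilon^2),$$

uniformly in $\alpha,\alpha'$. So no point of $M$ is balanced when $m$ is large.

It remains to consider perturbations $w$ with zero mean over $\nu$ for each $(j,\ell)$. At points of the tube, $\nabla E$ is independent of $\nu$ and hence orthogonal to $w$. The second derivative of $E$ along $w$ is

$$-\sum_{\{a,b\}\in\mathcal E}\cos(\psi_a-\psi_b)(w_a-w_b)^2\ge2cm\|w\|^2-2\|w\|^2.$$

Here $c>0$, independent of $m$, is a lower bound for $-\cos(\psi_a-\psi_b)$ on the edges that change $j$. The last term accounts for the remaining edges, which form a matching. For large $m$, small nonzero $w$ therefore increase $E$, and $M$ is a valley.

**Example 4** (The tracking point must follow the saturated input). Replace (2) by $\dot\sigma_k=1+\zeta_k$. Take $\gamma(\sigma)=e^{i\sigma}$, $u_{\max}=2$, $\delta=7/2$ and $K_{\mathcal C}=8\pi\delta^2$. Start all agents at $r=3i$, $\theta=\pi/2$, $\sigma=0$. This state is admissible, since $|e|=\sqrt{10}<\delta$. The agents remain identical, so $g\equiv0$.

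Suppose the solution exists with $|e|<\delta$ on $[0,\frac14]$. On this interval $|r-3i|\le\frac14$ and $|\theta-\frac\pi2|\le\frac12$, so

$$\langle e,e^{i\theta}\rangle\ge3\cos\tfrac12-\tfrac14-1>1.$$

Thus $\dot\sigma>8\pi$, and $\sigma$ reaches $3\pi/2$ within the interval. At that moment $|e|\ge4-\frac14>\delta$, a contradiction. The solution therefore runs into the barrier by time $\frac14$, and the feedback is not defined there.

## VII. Conclusion and Further Remarks

When the tracking points follow the saturated turn rate, the energy inequality (7) and the one-lap inequality (8) give confinement and convergence to the curve from every admissible state. With the coupling of [1], the phases approach the critical set. They synchronize, or balance on a circulant graph, once the energy falls below $\beta$. The unrestricted phase claims of [1] are false, and Corollary 1 recovers them with a different coupling.

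The threshold $\beta$ is optimal among conditions on the energy of the form $V<\text{const}$, but it need not describe the whole basin of attraction. We have not determined the graphs for which the original feedback produces the desired pattern from almost every admissible state.

## References

[1] A. Hegde and A. Jain, "Synchronization and balancing around simple closed polar curves with bounded trajectories and control saturation," arXiv:2110.07248, 2021.

[2] A. Hegde and A. Jain, "Synchronization and balancing around simple closed polar curves with bounded trajectories," *Automatica*, vol. 149, 2023.

[3] R. Sepulchre, D. A. Paley, and N. E. Leonard, "Stabilization of planar collective motion: All-to-all communication," *IEEE Trans. Autom. Control*, vol. 52, no. 5, 2007.

[4] D. A. Paley, N. E. Leonard, and R. Sepulchre, "Stabilization of symmetric formations to motion around convex loops," *Syst. Control Lett.*, vol. 57, no. 3, pp. 209–215, 2008.

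[5] K. P. Tee, S. S. Ge, and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, vol. 45, no. 4, pp. 918–927, 2009.

[6] A. Jain and D. Ghose, "Trajectory-constrained collective circular motion with different phase arrangements," *IEEE Trans. Autom. Control*, vol. 65, no. 5, 2020.

[7] S. Singh and A. Jain, "Phase-coordinated circular formation control of unicycle agents under non-concentric boundary constraints," arXiv:2509.08534, 2025.

[8] D. A. Wiley, S. H. Strogatz, and M. Girvan, "The size of the sync basin," *Chaos*, vol. 16, 015103, 2006.

[9] A. Sarlette and R. Sepulchre, "Synchronization on the circle," arXiv:0901.2408, 2009.

[10] W. Yao, H. Garcia de Marina, Z. Sun, and M. Cao, "Distributed coordinated path following using guiding vector fields," arXiv:2103.12372, 2021.

[11] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

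[12] J. Souček and V. Souček, "Morse–Sard theorem for real-analytic functions," *Comment. Math. Univ. Carolinae*, vol. 13, no. 1, pp. 45–51, 1972.
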